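\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{protocol}{Protocol}

\newcommand{\C}{\mathbb C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\Inf}{\mathbf{Inf}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{\mathbf E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator*{\avg}{avg}

\title{A short proof of robust state certification in two bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coladangelo, Li, and Slote showed that a single-qubit test using two bases certifies all but a $2^{-\Omega(n)}$ fraction of $n$-qubit pure states with constant robustness. Their result rests on an uncertainty principle for weighted total influence, whose proof takes about fifty pages. We give an elementary, self-contained proof of the same principle in about three pages.

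The main new step is a decoupling. The large entries of a Gaussian vector and those of its Fourier transform lie on dependent random sets. An independent copy of the vector and one use of convexity replace these sets by independent ones.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

In \emph{state certification} one receives copies of an $n$-qubit lab state $\rho$ and must decide whether its fidelity with a known target $|\psi\rangle$ is high or low. A test is \emph{robust} if it rejects with probability comparable to the infidelity, with constants that do not depend on $n$.

Huang, Preskill, and Soleimanifar \cite{HPS} certified almost all targets with single-qubit measurements. Gupta, He, and O'Donnell \cite{GHO} certified every target by measuring adaptively. Both tests lose a factor that grows with $n$. Coladangelo, Li, Slote, and Wu \cite{CLSW} conjectured that this loss disappears when the test of \cite{HPS} is run in two bases, and Coladangelo, Li, and Slote \cite{CLS} proved the conjecture. We give a much shorter proof of their theorem. The test is Protocol~\ref{prot} below.

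\begin{theorem}[Constant robustness in two bases \cite{CLS}]\label{thm:main}
There is a universal constant $C>1$ with the following property. For every target $|\psi\rangle$ outside a set of Haar measure $2^{-\Omega(n)}$, and for every $n$-qubit state $\rho$, Protocol~\ref{prot} satisfies:
\begin{itemize}
\item (Completeness) $\Pr[\mathsf{accept}]\ge\langle\psi|\rho|\psi\rangle$.
\item (Soundness) $\Pr[\mathsf{reject}]\ge(1-\langle\psi|\rho|\psi\rangle)/C$.
\end{itemize}
The protocol uses one copy of $\rho$ and two amplitude queries. It measures $n-1$ qubits in a common basis, $X$ or $Z$, and then makes one adaptive single-qubit measurement.
\end{theorem}

\begin{cor}[Non-adaptive Pauli measurements \cite{CLS}]\label{cor:main}
For the same targets and all $\eps,\delta\in(0,1/2)$, a test using $O(\eps^{-2}\log(1/\delta))$ copies distinguishes fidelity at least $1-\eps/(2C)$ from fidelity at most $1-\eps$, with error probability at most $\delta$. It uses only non-adaptive single-qubit Pauli measurements. On each copy, all qubits but one are measured in a common basis, $X$ or $Z$.
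\end{cor}

Figure~\ref{fig} compares the two proofs. Beyond linear algebra and basic properties of Gaussians, our proof of Theorem~\ref{thm:main} needs only Markov's and Jensen's inequalities and Lagrange interpolation.

\begin{figure}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{3.5cm}p{5.9cm}p{4cm}}
\emph{Task}&\emph{In \cite{CLS}}&\emph{Here}\\\hline
Approximate by a low-degree function&Canonical paths and an extension operator&Expand one square (Section~\ref{sec:structure})\\
Control low-degree functions in the other basis&Smoothing, Lindeberg replacement, negative moments, log-Sobolev inequality, nets&One variance bound (Section~\ref{sec:gram})\\
Control the exceptional coordinates&Matrix Lindeberg replacement, Gaussian interpolation, Schur multipliers, random paving&Convexity and one trace moment (Section~\ref{sec:peaks})
\end{tabular}
\caption{The ingredients of the two proofs.}\label{fig}
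\end{figure}

\paragraph{Related work.}
To our knowledge, \cite{CLS} contains the only earlier proof of Theorem~\ref{thm:main}. Du, Liu, Huber, Liu, and Ma \cite{Du} obtain constant robustness for a different test, in which each qubit gets its own random Pauli basis. Cao and Bai \cite{CB} determine the optimal copy complexity for typical targets when arbitrary product measurements are allowed. Neither result is about the two-basis test.

\subsection*{Credits and AI use}
Three ideas come from \cite{CLS}: dividing the lab state by the target, approximating the quotient by a low-degree function, and treating a sparse set of atypical amplitudes as a random coordinate projection. Fact~\ref{fact:nbrs} is a version of the simpler half of the local escape property of \cite{HPS}. Lemma~\ref{lem:indep} is a form of Tropp's theorem on spikes and sines \cite{Tropp}, and we reprove it by the extrapolation method of Bourgain and Tzafriri \cite{BT}. Writing a correlated Gaussian vector as an average of standard ones is a known device; see \cite{Song}, and see \cite{Muirhead} for a related Gaussian decoupling. Our contribution is the use of this device on a sum of projections, the direct proof of Proposition~\ref{prop:structure}, and the reduction of everything else to a Gram matrix. This paper was written by an AI model.

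\section{Technical Overview}

\subsection{The test and the access model}
Let $H$ denote the Hadamard transform on all $n$ qubits. As in \cite{CLSW,CLS}, a query returns one amplitude of $|\psi\rangle$ or of $H|\psi\rangle$.

\begin{protocol}[The two-basis test \cite{CLSW}]\label{prot}
\leavevmode
\begin{enumerate}
\item Choose a basis in $\{X,Z\}$ and a qubit $i\in[n]$ uniformly at random.
\item Measure every qubit of $\rho$ other than $i$ in that basis.
\item Use two queries to compute the state $|\psi'\rangle$ in which the same outcome would leave qubit $i$ of $|\psi\rangle$.
\item Measure qubit $i$ in a basis containing $|\psi'\rangle$. Accept if the outcome is $|\psi'\rangle$.
\end{enumerate}
\end{protocol}

\subsection{The uncertainty principle for weighted total influence}
Identify a state with its amplitude function on $\{0,1\}^n$. Put $\wh\psi=H\psi$ and $\mu_\psi=|\psi|^2$, and let $x+i$ be $x$ with bit $i$ flipped. For a probability measure $\mu$ on the cube, the weighted total influence of $q:\{0,1\}^n\to\C$ is
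\[
\Inf_\mu[q]=\sum_{i,x}\frac{2\mu(x)\mu(x+i)}{\mu(x)+\mu(x+i)}\left|\frac{q(x)-q(x+i)}2\right|^2 .
\]
Theorem~\ref{thm:main} follows quickly from the main technical result of \cite{CLS}.

\begin{theorem}[Uncertainty principle \cite{CLS}]\label{thm:up}
There is a universal constant $c>0$ such that, with probability $1-2^{-\Omega(n)}$ over a Haar-random state $\psi$, every state $\phi$ orthogonal to $\psi$ satisfies
\[
\Inf_{\mu_\psi}[\phi/\psi]+\Inf_{\mu_{\wh\psi}}[\wh\phi/\wh\psi]\ge cn .
\]
\end{theorem}

\subsection{Proof ideas}
Replace $\psi$ by a Gaussian function $f$, and call the points where $|f|$ exceeds a large constant its \emph{peaks}. Suppose that $g\perp f$ makes both influences small. We show that $g$ then has two approximate decompositions:
\begin{align*}
g&\approx(\text{combination of }Z^sf\text{ with }|s|\le n/10)+(\text{function on the peaks of }f),\\
g&\approx(\text{combination of }X^tf\text{ with }|t|\le n/10)+H(\text{function on the peaks of }\wh f\,).
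\end{align*}
The two right-hand sides are nearly orthogonal, apart from their components along $f$. Those components are small because $g\perp f$. So $g$ is nearly orthogonal to itself, which is absurd.

There are far fewer than $2^{n/2}$ vectors $Z^sf$ and $X^tf$, so a variance bound controls every inner product that involves them. What remains is the inner product of the two peak terms. The two peak sets have constant density, and each is a function of $f$. However, if $f'$ is an independent copy of $f$, then $f+f'$ and $\wh f-\wh{f'}$ are independent. A peak of $f$ is very likely to be a large entry of $f+f'$, and a peak of $\wh f$ is very likely to be a large entry of $\wh f-\wh{f'}$. Averaging over $f'$ therefore reduces the problem to independent sets.

\subsection{Outlook}
Our constant $c$ is explicit but extremely small, and we have chosen simplicity over size at every step. The experiments in \cite{CLS} suggest that Theorem~\ref{thm:main} holds with $C<5.5$. The present proof does not approach that value.

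\section{Preliminaries and conventions}

\subsection{Notation}
\begin{itemize}
\item $N=2^n$, and $n$ is sufficiently large.
\item Functions on $\{0,1\}^n$ carry the \emph{normalized} inner product $\langle u,v\rangle=\frac1N\sum_x\overline{u(x)}v(x)$. Coefficient vectors carry the usual one, and $\|\cdot\|$ of a linear map is the operator norm.
\item The characters $\chi_s(x)=(-1)^{s\cdot x}$ are orthonormal. A function has \emph{low degree} if it lies in the span of the $\chi_s$ with Hamming weight $|s|\le n/10$.
\item $\wh u=Hu$, where $H_{xy}=N^{-1/2}\chi_x(y)$. The matrix $H$ is unitary and $H^2=I$.
\item $Z^su=\chi_su$ and $(X^tu)(x)=u(x+t)$. Thus $HZ^sH=X^s$.
\item $\Pi_S$ is multiplication by the indicator of the set $S$.
\item $\avg_{x\sim y}$ is the average over ordered pairs of neighbors in the cube.
\end{itemize}
We fix the constants
\[
\eta=\frac1{40},\qquad R=16,\qquad\gamma=\frac{\eta^2}{10R^2},\qquad\tau=8^{-1/\gamma},\qquad c=\frac{\gamma\tau}2 .
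\]
The \emph{peak set} of a function $f$ is $B_f=\{x:|f(x)|>R\}$. We abbreviate
\[
\Pi=\Pi_{B_f},\qquad\wh\Pi=H\,\Pi_{B_{\wh f}}\,H .
\]

\subsection{Basic facts about Gaussian functions and projections}
We call $f$ \emph{Gaussian} if its values are independent standard complex Gaussians. Then $\Pr[|f(x)|>t]=e^{-t^2}$ and $\E|f(x)|^4=2$. The transform $\wh f$ is also Gaussian, and almost surely neither $f$ nor $\wh f$ has a zero.

\begin{fact}\label{fact:nbrs}
With probability at least $1-2^{-n}$ over a Gaussian $f$,
\begin{equation}\label{eq:nbrs}
\text{every $x$ has at most $\gamma n$ neighbors $y$ with $|f(y)|^2<\tau$.}
\end{equation}
\end{fact}
\begin{proof}
We have $\Pr[|f(y)|^2<\tau]\le\tau$. A union bound over $x$ and over subsets of its neighbors bounds the failure probability by $2^n\cdot2^n\cdot\tau^{\gamma n}=2^{-n}$.
\end{proof}

\begin{fact}\label{fact:proj}
Orthogonal projections $P,Q$ satisfy $\|P+Q\|\le1+\|PQ\|$, with equality unless $P=Q=0$.
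\end{fact}
\begin{proof}
Assume both are nonzero, since otherwise the claim is clear. Define $V(v,w)=v+w$ on $\ran P\oplus\ran Q$. Then $VV^*=P+Q$ and $V^*V=\left(\begin{smallmatrix}I&W\\W^*&I\end{smallmatrix}\right)$, where $W$ is the restriction of $P$ to $\ran Q$. The largest eigenvalue of $V^*V$ is $1+\|W\|=1+\|PQ\|$.
\end{proof}

\section{Reducing to an uncertainty principle}
For a nowhere vanishing $f$, define the \emph{energy} of $g$ by
\[
\cE_f[g]=\frac12\avg_{x\sim y}\frac{|f(x)g(y)-f(y)g(x)|^2}{|f(x)|^2+|f(y)|^2}.
\]
We will prove the uncertainty principle in the following form.

\begin{theorem}[Gaussian form]\label{thm:gauss}
With probability $1-2^{-\Omega(n)}$ over a Gaussian $f$, every $g$ with $\|g\|=1$ and $\langle f,g\rangle=0$ satisfies $\max\{\cE_f[g],\cE_{\wh f}[\wh g]\}>c$.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:up} from Theorem~\ref{thm:gauss}]
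Obtain the Haar-random state $\psi$ by normalizing $f$. Given a state $\phi$, put $g=\sqrt N\phi$, so that $\|g\|=1$. Rescaling $f$ does not change the energy, so
\begin{equation}\label{eq:identity}
\cE_f[g]=\frac1{2n}\sum_{i,x}\frac{|\psi(x)\phi(x+i)-\psi(x+i)\phi(x)|^2}{|\psi(x)|^2+|\psi(x+i)|^2}=\frac1n\Inf_{\mu_\psi}[\phi/\psi].
\end{equation}
The same identity holds for the Fourier transforms. This gives Theorem~\ref{thm:up}.

Now run Protocol~\ref{prot} on $\phi$ in the $Z$ basis with qubit $i$ left out. The outcome of Step~2 names an edge $\{x,x+i\}$. The probability of seeing this edge and rejecting is the squared length of the component of $(\phi(x),\phi(x+i))$ orthogonal to $(\psi(x),\psi(x+i))$. This is the summand in \eqref{eq:identity}. Each edge occurs twice in that sum, so the $Z$ test rejects with probability $\cE_f[g]$. Applying $H$ to both states shows that the $X$ test rejects with probability $\cE_{\wh f}[\wh g]$.

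Write $\Pr[\mathsf{reject}]=\tr(L\rho)$, where $0\preceq L\preceq I$. By the above, $L|\psi\rangle=0$, and Theorem~\ref{thm:gauss} gives $\langle\phi|L|\phi\rangle\ge c/2$ for all states $\phi\perp\psi$. Therefore
\[
\tfrac c2\big(I-|\psi\rangle\langle\psi|\big)\preceq L\preceq I-|\psi\rangle\langle\psi| .
\]
This is Theorem~\ref{thm:main} with $C=2/c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
As in \cite{HPS,CLS}, replace Step~4 by a measurement in a uniformly random Pauli basis. If the outcome is the state $|\sigma\rangle$, record $\omega=3|\langle\psi'|\sigma\rangle|^2-1\in[-1,2]$. The mean of $3|\sigma\rangle\langle\sigma|-I$ is the state of the measured qubit, so $\E\omega$ is the acceptance probability of Protocol~\ref{prot}. By Theorem~\ref{thm:main}, it is at least $1-\eps/(2C)$ in the first case and at most $1-\eps/C$ in the second. Average $\omega$ over $M$ copies and compare with $1-3\eps/(4C)$. By Hoeffding's inequality, the error probability is at most $\exp(-M\eps^2/(72C^2))$.
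\end{proof}

\section{Low-energy functions away from the peaks}\label{sec:structure}
We first show that, off the peaks, a function of low energy is close to a low-degree multiple of $f$. This step is deterministic.

\begin{prop}\label{prop:structure}
Let $f$ be nowhere zero and satisfy \eqref{eq:nbrs}. For every $g$ there is a low-degree $p$ with
\[
\|(I-\Pi)(g-fp)\|^2\le\eta^2\big(\cE_f[g]/c+\|p\|^2\big).
\]
\end{prop}
\begin{proof}
Put
\[
m=\max\{|f|,\sqrt\tau\},\qquad u=f/m,\qquad h=g/m .
\]
Then $|u|\le1$, with equality wherever $|f|^2\ge\tau$. Let $p$ be the orthogonal projection of $\bar uh$ onto the low-degree functions, and put $\Delta=\|h\|^2-\|p\|^2\ge0$. Since $\langle h,up\rangle=\langle\bar uh,p\rangle=\|p\|^2$ and $\|up\|\le\|p\|$, we have $\|h-up\|^2\le\Delta$. Also $g-fp=m(h-up)$, and $m\le R$ off the peaks. Hence
\begin{equation}\label{eq:offpeak}
\|(I-\Pi)(g-fp)\|^2\le R^2\Delta .
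\end{equation}

It remains to bound $\Delta$. For all $x$ and $y$,
\[
\frac{m(x)^2m(y)^2}{|f(x)|^2+|f(y)|^2}\ge\frac{m(x)^2m(y)^2}{m(x)^2+m(y)^2}\ge\frac\tau2 .
\]
Let $A=\frac1n\sum_iX^{e_i}$ be the operator that averages over neighbors. Substituting $f=mu$ and $g=mh$ into the energy and expanding the square gives
\[
\frac2\tau\,\cE_f[g]\ge\frac12\avg_{x\sim y}|u(x)h(y)-u(y)h(x)|^2
=\avg_{x\sim y}|h(x)|^2|u(y)|^2-\langle\bar uh,A\,\bar uh\rangle .
\]
By \eqref{eq:nbrs}, the first term on the right is at least $(1-\gamma)\|h\|^2=(1-\gamma)(\|p\|^2+\Delta)$. For the second term, $A\chi_s=(1-2|s|/n)\chi_s$. This eigenvalue is always at most $1$, and it is less than $4/5$ when $|s|>n/10$. So
\[
\langle\bar uh,A\,\bar uh\rangle\le\|p\|^2+\tfrac45\big(\|\bar uh\|^2-\|p\|^2\big)\le\|p\|^2+\tfrac45\Delta .
\]
Together these give $\frac2\tau\cE_f[g]\ge(\frac15-\gamma)\Delta-\gamma\|p\|^2$. Since $\gamma\le1/10$,
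\[
\Delta\le\frac{20}\tau\,\cE_f[g]+10\gamma\|p\|^2=\frac{\eta^2}{R^2}\big(\cE_f[g]/c+\|p\|^2\big).
\]
Now apply \eqref{eq:offpeak}.
\end{proof}

\section{Near-orthogonality of the vectors \texorpdfstring{$Z^sf$ and $X^tf$}{Zf and Xf}}\label{sec:gram}
Let $\cP=\{Z^s:|s|\le n/10\}\cup\{X^t:|t|\le n/10\}$, with the identity counted once. The binary entropy of $1/10$ is less than $0.47$, so $|\cP|\le2N^{0.47}$. For $a\in\C^{\cP}$ define
\[
Ja=\sum_{P\in\cP}a_P\,Pf .
\]
The next proposition says that $J$ is almost an isometry, and that its range has little mass on either peak set.

\begin{prop}\label{prop:gram}
With probability $1-O(N^{-0.06})$ over a Gaussian $f$,
\[
\|J^*J-I\|\le\eta,\qquad\|\Pi J\|\le\eta,\qquad\|\wh\Pi J\|\le\eta .
\]
\end{prop}
\begin{proof}
Let $w$ be either the constant $1$ or the indicator of $B_f$, and let $G$ be $J^*J$ or $J^*\Pi J$ accordingly. Write $P,Q\in\cP$ as $P=Z^sX^t$ and $Q=Z^{s'}X^{t'}$. Then
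\[
G_{PQ}=\frac1N\sum_x\chi_{s+s'}(x)\,w(x)\,\overline{f(x+t)}\,f(x+t').
\]

\emph{The mean.} If $t\ne t'$, changing the sign of $f(x+t)$ negates the term indexed by $x$, so every term has mean zero. If $t=t'$ and $s\ne s'$, then $\E[w(x)|f(x+t)|^2]$ does not depend on $x$, and $\chi_{s+s'}$ sums to zero. Hence $\E G$ is diagonal. In the first case $\E G=I$. In the second, Cauchy--Schwarz bounds the diagonal entries by $(2e^{-R^2})^{1/2}\le\eta^2/2$.

\emph{The variance.} Group the terms according to the coset of $\{0,t,t',t+t'\}$ that contains $x$. Different groups depend on disjoint sets of values of $f$, so they are independent. A group has at most four terms, and each term has second moment at most $2$. Hence $\E|G_{PQ}-\E G_{PQ}|^2\le8/N$. Bounding the operator norm by the Frobenius norm gives
\[
\E\|G-\E G\|^2\le8|\cP|^2/N\le32N^{-0.06}.
\]
By Markov's inequality, $\|G-\E G\|\le\eta^2/2$ with probability $1-O(N^{-0.06})$. This proves the first two bounds, because $\|\Pi J\|^2=\|J^*\Pi J\|$.

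Finally, $HPf=(HPH)\wh f$, and conjugation by $H$ permutes $\cP$. So the third bound is the second one applied to the Gaussian function $\wh f$.
\end{proof}

\section{Near-orthogonality of the two peak subspaces}\label{sec:peaks}
This section proves that no function is concentrated on the peaks in both bases.

\begin{prop}\label{prop:peaks}
With probability at least $1-4^{-n}$ over a Gaussian $f$, we have $\|\Pi\wh\Pi\|\le\eta$.
\end{prop}

\subsection{Independent sets}

\begin{lem}\label{lem:indep}
Let $S$ and $T$ be independent random subsets of $\{0,1\}^n$, each containing every point independently with probability $\beta$. Then
\[
\E\|\Pi_SH\Pi_T\|^{2n}\le\big(n^2/\sqrt N\big)^n+\big(240\sqrt\beta\big)^n .
\]
\end{lem}
\begin{proof}
Put $K=\Pi_SH\Pi_T$ and $F(\beta)=\E\tr[(KK^*)^n]\ge\E\|K\|^{2n}$. Expanding the trace, with $x_{n+1}=x_1$, gives
\[
F(\beta)=\sum_{x_1,y_1,\dots,x_n,y_n}\beta^{\,k}\prod_{j=1}^nH_{x_jy_j}H_{y_jx_{j+1}},
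\qquad k=|\{x_1,\dots,x_n\}|+|\{y_1,\dots,y_n\}| .
\]
So $F$ is a polynomial of degree at most $d=2n$. We bound its low and high terms separately.

\emph{Terms with $k\le n/2$.} Such a sequence is specified by a list of $\lfloor n/2\rfloor$ points and $2n$ pointers into the list. There are therefore at most $N^{n/2}n^{2n}$ of them. Each contributes at most $N^{-n}$ in absolute value, for a total of at most $(n^2/\sqrt N)^n$.

\emph{Terms with $k>n/2$.} Since $\|K\|\le1$, we have $0\le F\le N$ on all of $[0,1]$. Lagrange interpolation gives
\[
F(z)=\sum_{j=0}^dF(j/d)\prod_{\substack{0\le l\le d\\l\ne j}}\frac{dz-l}{j-l}.
\]
The $\ell^1$ norm of the coefficients of a polynomial is submultiplicative, and it is at most $2d$ for each factor $dz-l$. So the coefficients of $F$ have $\ell^1$ norm at most
\[
N\sum_{j=0}^d\frac{(2d)^d}{j!\,(d-j)!}=N\frac{(4d)^d}{d!}\le N(4e)^d=(32e^2)^n\le240^n .
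\]
Thus the monomials of degree greater than $n/2$ contribute at most $240^n\beta^{n/2}$.
\end{proof}

\subsection{Decoupling}

\begin{proof}[Proof of Proposition~\ref{prop:peaks}]
Let $f'$ be an independent copy of $f$, and define
\[
S=\{x:|f(x)+f'(x)|>R/2\},\qquad T=\{x:|\wh f(x)-\wh{f'}(x)|>R/2\}.
\]
The functions $(f+f')/\sqrt2$ and $(f-f')/\sqrt2$ are independent and Gaussian. This remains true after $H$ is applied to the second one. So $S$ and $T$ are distributed as in Lemma~\ref{lem:indep}, with $\beta=e^{-R^2/8}=e^{-32}$.

Now fix $f$, and write $\E'$ for the expectation over $f'$. A point $x\in B_f$ lies in $S$ unless $|f'(x)|>R/2$, which has probability $e^{-R^2/4}\le\beta$. Hence $(1-\beta)\Pi\preceq\E'\Pi_S$. In the same way, $(1-\beta)\wh\Pi\preceq\E'H\Pi_TH$. Add these two inequalities and use convexity of the norm:
\[
(1-\beta)\|\Pi+\wh\Pi\|\le\E'\|\Pi_S+H\Pi_TH\| .
\]
Put $Y=\E'\|\Pi_SH\Pi_T\|$. Unless $\Pi=\wh\Pi=0$, Fact~\ref{fact:proj} turns this into $(1-\beta)(1+\|\Pi\wh\Pi\|)\le1+Y$. In every case, then,
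\begin{equation}\label{eq:decouple}
\|\Pi\wh\Pi\|\le Y+2\beta\le Y+\eta/2 .
\end{equation}

Finally, let $f$ vary. We have $240\sqrt\beta<3\cdot10^{-5}<(\eta/4)^2$. So for large $n$, Jensen's inequality and Lemma~\ref{lem:indep} give
\[
\E Y^{2n}\le\E\|\Pi_SH\Pi_T\|^{2n}\le(\eta/4)^{2n}.
\]
By Markov's inequality, $\Pr[Y>\eta/2]\le4^{-n}$. The proposition follows from \eqref{eq:decouple}.
\end{proof}

\section{Finishing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
With probability $1-O(2^{-0.06n})$, both $f$ and $\wh f$ are nowhere zero and satisfy \eqref{eq:nbrs}, and the bounds of Propositions~\ref{prop:gram} and~\ref{prop:peaks} hold. Fix such an $f$. Suppose that some $g\perp f$ with $\|g\|=1$ has $\cE_f[g]\le c$ and $\cE_{\wh f}[\wh g]\le c$.

\paragraph{Two decompositions of $g$.}
Take $p$ from Proposition~\ref{prop:structure}. Expanding $p$ in characters gives $fp=Ja$, where $a$ is supported on the operators $Z^s$ and $\|a\|=\|p\|$. Define
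\[
r=(I-\Pi)g-Ja=(I-\Pi)(g-Ja)-\Pi Ja .
\]
Propositions~\ref{prop:structure} and~\ref{prop:gram} give $\|r\|\le\eta(1+\|a\|)+\eta\|a\|$. They also give
\[
(1-\eta)\|a\|\le\|Ja\|\le1+\|r\|\le1+\eta+2\eta\|a\| .
\]
Hence $\|a\|\le2$ and $\|r\|\le5\eta$.

Next apply Proposition~\ref{prop:structure} to $\wh f$ and $\wh g$, and transform back using $HZ^t\wh f=X^tf$. The same argument, with $\wh\Pi$ in place of $\Pi$, produces a vector $b$ supported on the operators $X^t$ and a remainder $r'$. Altogether,
\begin{equation}\label{eq:two}
g-r=Ja+\Pi g,\qquad g-r'=Jb+\wh\Pi g,\qquad\|a\|,\|b\|\le2,\qquad\|r\|,\|r'\|\le5\eta .
\end{equation}
The supports of $a$ and $b$ meet only at the identity, so $\langle a,b\rangle=\overline{a_I}\,b_I$.

\paragraph{The component along $f$.}
The function $f$ is the image under $J$ of the unit vector indexed by $I$. So Proposition~\ref{prop:gram} gives $\|f\|\le6/5$, $\|\Pi f\|\le\eta$, and $|\langle f,Ja\rangle-a_I|\le2\eta$. Since
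\[
0=\langle f,g\rangle=\langle f,Ja\rangle+\langle\Pi f,g\rangle+\langle f,r\rangle ,
\]
we get $|a_I|\le2\eta+\eta+6\eta=9\eta$. Thus $|\langle a,b\rangle|\le18\eta$, and $|\langle Ja,Jb\rangle|\le18\eta+4\eta=22\eta$.

\paragraph{Combining the bounds.}
Take the inner product of the two decompositions in \eqref{eq:two}. Propositions~\ref{prop:gram} and~\ref{prop:peaks} give
\begin{align*}
|\langle g-r,g-r'\rangle|
&\le|\langle Ja,Jb\rangle|+\|\wh\Pi Ja\|+\|\Pi Jb\|+\|\Pi\wh\Pi\|\\
&\le22\eta+2\eta+2\eta+\eta=27\eta .
\end{align*}
On the other hand, $|\langle g-r,g-r'\rangle|\ge1-10\eta-25\eta^2\ge1-11\eta$. Hence $1\le38\eta$, which contradicts $\eta=1/40$.
\end{proof}

\end{document}
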